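\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Sp}{\mathbb S}
\newcommand{\Bl}{\mathbb B}
\newcommand{\cP}{\mathcal P}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Sphere depth ranks determine a compactly supported distribution unless it is spherical}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The sphere depth of Castellanos, Mozharovskyi, d'Alch\'e-Buc and Janati replaces Tukey's halfspaces by balls and smooths their indicators with a sigmoid. In its applications only the ranking it induces is used. We ask how much of the distribution this ranking retains. In dimension $d\ge2$, we prove that two different compactly supported distributions induce the same non-trivial ranking on some open ball if and only if they are spherically symmetric about a common centre. In particular, the ranking of the points of an arbitrarily small and distant ball determines a finite dataset. The depth values determine every distribution, with no exception. These properties come from the sigmoid: without it, two smooth compactly supported densities can have the same depth everywhere. The proof rests on a rigidity theorem for the contours of Gaussian convolutions, which also gives a characterization by ranks for the Gaussian $h$-depth. As an application, a Kendall distance between depth rankings metrizes weak convergence on a compact set and yields a homogeneity test that is consistent against every alternative supported there.
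\end{abstract}

\section{INTRODUCTION}

A data depth orders the points of $\R^d$ from the most central to the most outlying with respect to a distribution. Many procedures use this order and nothing else. Contours, rank tests and the ROC curve of an anomaly score are all unchanged when the depth is composed with an increasing function. For the halfspace depth \citep{tukey}, or any other affine invariant depth, much is lost in this way: all elliptical distributions with a given centre and shape have the same contours.

The sphere depth of \citet{castellanos} was designed to follow non-convex and multimodal data. Its authors evaluate it by rank correlations, a rank test and ROC curves, so that only its ranking is ever used. This suggests a question: \emph{when do two distributions have the same sphere depth ranking?} The depth is invariant under isometries, so concentric spherical distributions must share their contours. We show that for compact supports this is the only ambiguity.

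\paragraph{Related work}
The classical characterization problem asks whether the \emph{values} of a depth determine the distribution. The halfspace depth determines empirical measures \citep{struyf} but not all distributions \citep{nagy}. The answer is positive for the zonoid depth of integrable distributions \citep{koshevoy}, for the Gaussian $h$-depth \citep{wynne} and, by a recent result of \citet{gonzalez}, for the spatial depth. We know of no published characterization that uses only the ranking, and of none for the sphere depth. The closest statistical result is that of \citet{wynne}. For light-tailed distributions on $\R^d$, our Theorem~\ref{thm:gauss} replaces the values of their depth by its contours.

Level sets of Gaussian convolutions have also been studied in analysis. \citet{kawakami} show that a solution of the heat equation is radial if it has suitably similar level sets along a sequence of times. \citet{allen} recover a function from the zero crossings of its Gaussian transforms along a sequence of scales. Both use infinitely many bandwidths, whereas we have only one. Our tools are different: the common factor theorem of \citet{eremenko} and classical growth theorems of Wiman and \citet{polya}.

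\paragraph{Contributions}
We prove the following, for every radius, every positive smoothing parameter and every dimension $d\ge2$.
\begin{enumerate}
\item We classify the pairs of compactly supported distributions whose sphere depth rankings agree locally (Theorem~\ref{thm:ranks}).
\item The depth values on any ball where they are not constant determine an arbitrary distribution (Theorem~\ref{thm:values}).
\item The ranks of the Gaussian $h$-depth have the same rigidity, under a tail condition whose exponent is sharp (Theorem~\ref{thm:gauss}).
\item The smoothing, the restriction on the tails and the condition $d\ge2$ cannot be dropped (Theorem~\ref{thm:counter}).
\item A permutation test based on depth ranks alone is consistent against all alternatives supported in a given compact set (Theorem~\ref{thm:test}).
\end{enumerate}
Section~\ref{sec:geometry} describes the local geometry of the depth. Section~\ref{sec:main} contains the characterization theorems, Section~\ref{sec:counter} the counterexamples and Section~\ref{sec:applications} the applications. The Appendix recalls the classical results we use and gives the deferred proofs.

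\paragraph{Notation}
Unless stated otherwise, $d\ge2$ and $r,s>0$ are fixed. We write $\cP(K)$ for the Borel probability measures on $K\subseteq\R^d$, and $K_P$ for the convex hull of the support of $P$. The sphere and the closed ball of centre $z$ and radius $r$ are $\Sp(z,r)$ and $\Bl(z,r)$. A distribution is \emph{spherical about} $m$ if it is invariant under all isometries fixing $m$. For vectors $a,b$, the array $a\wedge b=(a_ib_j-a_jb_i)_{i,j}$ vanishes exactly when they are linearly dependent. The words ``null'' and ``almost every'' refer to Lebesgue measure, and ``non-null'' means of positive outer measure. For $c\in\C^d$ we put $q(c)=\sum_i c_i^2$. Finally, $sig_s(t)=1/(1+e^{-t/s})$.

\section{GEOMETRY OF THE SPHERE DEPTH}\label{sec:geometry}

\subsection{Potential and optimal centres}

Let $\phi(x)=sig_s(r^2-\|x\|^2)$. We call $f_P=\phi*P$ the \emph{potential} of $P\in\cP(\R^d)$. The sphere depth of \citet{castellanos} is
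\begin{equation}\label{eq:depth}
D_P(z)=SD^r_s(z|P)=\min_{c\in\Sp(z,r)}f_P(c).
\end{equation}
The unsmoothed depth $SD^r_0$ is the infimum of $P(\Bl(c,r))$ over the same sphere. Rescaling the data and the radius reduces any $s>0$ to $s=1$, and \emph{we take $s=1$ in all computations}.

A minimizer in \eqref{eq:depth} is an \emph{optimal centre} at $z$. A point $z$ is \emph{regular} for $P$ if $D_P$ is differentiable at $z$ with non-zero gradient. The set of regular points is denoted by $R_P$.

\subsection{Properties of the potential and of the depth}\label{sec:properties}

With $\omega=\phi(1-\phi)>0$, differentiation gives
\begin{equation}\label{eq:grad}
\nabla f_P(c)=2\int(x-c)\,\omega(c-x)\,dP(x).
\end{equation}

\begin{proposition}\label{prop:potential}
Let $P\in\cP(\R^d)$.
\begin{itemize}
\item[(i)] The potential $f_P$ is positive, Lipschitz and real analytic, and it vanishes at infinity. It determines $P$.
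\item[(ii)] The connected components of the critical set of $f_P$ are compact, $f_P$ is constant on each of them, and a bounded set meets only finitely many of them. In particular, $f_P$ has countably many critical values.
\item[(iii)] If $P$ has compact support, all critical points of $f_P$ lie in $K_P$.
\end{itemize}
\end{proposition}

\begin{proposition}\label{prop:centres}
Let $P\in\cP(\R^d)$.
\begin{itemize}
\item[(i)] The depth $D_P$ is Lipschitz. If it is differentiable at $z$ and $c$ is an optimal centre at $z$, then $\nabla D_P(z)=\nabla f_P(c)\in\R(c-z)$.
\item[(ii)] If $E\subseteq R_P$ is non-null and $c(z)$ is an optimal centre at $z$, then $\{c(z):z\in E\}$ is non-null.
\item[(iii)] Let $P$ have compact support, and let $z_0$ lie on the boundary of a closed halfspace $H$ with $H\cap K_P\subseteq\{z_0\}$. Then almost every point near $z_0$ is regular. In particular, almost every point outside $K_P$ is regular.
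\end{itemize}
\end{proposition}

Both are proved in Appendix~\ref{app:geometry}.

\paragraph{Plateaus}
Although the potential is analytic, the depth can be constant on an open set. Let $P$ put mass $1/2$ at the origin and spread the rest uniformly on $\Sp(0,L)$, and write $f_P(c)=k(\|c\|)$. For large $L$, the function $k$ exceeds a constant times $L^{1-d}$ on $[0,2r]\cup[L-2r,L]$, while $k(L/2)\le e^{r^2-L^2/4}$. Its minimum on $[0,L]$ is therefore attained at some $t_0\in(2r,L-2r)$, and $D_P(z)=k(t_0)$ whenever $|\|z\|-t_0|<r$. Thus $P$ and its small translates have the same depth on an open set. This is why the statements below exclude regions of constant depth.

\section{CHARACTERIZATION RESULTS}\label{sec:main}

\paragraph{Notation and definitions}
A pair $(z,z')$ is \emph{discordant} for two functions $u_1,u_2$ if
\[
\big(u_1(z)-u_1(z')\big)\big(u_2(z)-u_2(z')\big)<0 .
\]
The functions are \emph{concordant} on a measurable set $E$ if the discordant pairs form a null subset of $E\times E$. The Gaussian $h$-depth is
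\[
F_P(c)=\int e^{-\|c-x\|^2}\,dP(x).
\]
For an empirical measure it is proportional to the Gaussian kernel density estimate.

\subsection{Characterization by ranks and by values}

\begin{theorem}\label{thm:ranks}
For $P,Q\in\cP(\R^d)$ with compact supports, the following are equivalent.
\begin{itemize}
\item[(a)] There is an open ball $U$ on which $D_P$ is not constant and such that
\[
D_P(z)\le D_P(z')\iff D_Q(z)\le D_Q(z')\qquad\text{for all }z,z'\in U .
\]
\item[(b)] $D_P$ and $D_Q$ are concordant on a subset of $R_P\cap R_Q$ of positive measure.
\item[(c)] $P=Q$, or $P$ and $Q$ are spherical about a common centre.
\end{itemize}
\end{theorem}

By Proposition~\ref{prop:centres}(iii), concordance on any set of positive measure outside $K_P\cup K_Q$ is enough for (b). If the values are known, neither the exception nor the assumption on the support is needed.

\begin{theorem}\label{thm:values}
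Let $P,Q\in\cP(\R^d)$ be arbitrary. If $D_P=D_Q$ on a subset of $R_P$ of positive measure, then $P=Q$. This applies when $D_P=D_Q$ on an open ball on which $D_P$ is not constant.
\end{theorem}

Theorem~\ref{thm:ranks} will be reduced to the following statement.

\begin{theorem}\label{thm:gauss}
Let $P,Q\in\cP(\R^d)$ satisfy $\int e^{\|x\|^p}d(P+Q)(x)<\infty$ for some $p>2$. Suppose that $\nabla F_P\wedge\nabla F_Q=0$ on a set of positive measure, as is the case when $F_P$ and $F_Q$ are concordant on such a set. Then $P=Q$, or $P$ and $Q$ are spherical about a common centre.
\end{theorem}

\subsection{Proof of Theorems~\ref{thm:ranks} and~\ref{thm:values}}\label{sec:proof12}

Write $f=f_P$ and $g=f_Q$. The lemmas and propositions of this subsection are proved in Appendix~\ref{app:main}.

\paragraph{From ranks to optimal centres}

\begin{lemma}\label{lem:concord}
If two continuous functions are differentiable at every point of a measurable set $E$ and concordant on $E$, then their gradients are linearly dependent almost everywhere on $E$.
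\end{lemma}

Assume either condition (b) of Theorem~\ref{thm:ranks} or the hypothesis of Theorem~\ref{thm:values}. Then $\nabla D_P\wedge\nabla D_Q=0$ on a set $E\subseteq R_P\cap R_Q$ of positive measure. In the first case this is Lemma~\ref{lem:concord}. In the second, we take $E$ inside the zero set of the Lipschitz function $D_P-D_Q$, on which its gradient vanishes almost everywhere.

For $z\in E$, choose optimal centres $c(z)$ for $P$ and $c'(z)$ for $Q$. By Proposition~\ref{prop:centres}(i) they lie on the same line through $z$, at distance $r$ from $z$. After replacing $E$ by a non-null subset, we are in one of two cases:
\[
\text{(A)}\quad c'(z)=c(z)\ \text{ on }E;
\qquad\qquad
\text{(B)}\quad c'(z)=2z-c(z)\ \text{ on }E .
\]
The sets $c(E)$ and $c'(E)$ are non-null by Proposition~\ref{prop:centres}(ii). In case (A), analyticity therefore gives $\nabla f\wedge\nabla g\equiv0$, and it gives $f\equiv g$ if the depth values agree.

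\paragraph{Antipodal centres}
In case (B), some level sets of $g$ are obtained from those of $f$ by moving a distance $2r$ along one of the two normals. The next result says that an analytic relation which holds for one normal also holds for the other. Let
\[
N_f=\{(c,v)\in\R^d\times\Sp(0,1):\ \nabla f(c)\neq0,\ \nabla f(c)\wedge v=0\}.
\]

\begin{proposition}\label{prop:continuation}
Let $f$ be a potential and let $H$ be real analytic on $\R^d\times\R^d$. If the zeros of $H$ in $N_f$ project onto a non-null set of points $c$, then $H$ vanishes on all of $N_f$.
\end{proposition}

The idea is to continue the relation along lines through a suitable local extremum of $f$, where the gradient reverses its direction. This step needs $d\ge2$.

Put $T(c,v)=(c+2rv,v)$. In case (B), for $z\in E$ and with $c=c(z)$, $c'=c'(z)$ and $v=(z-c)/r$, we have
\begin{equation}\label{eq:antipodal}
(c,v)\in N_f,\quad T(c,v)\in N_g,\qquad (c',-v)\in N_g,\quad T(c',-v)\in N_f .
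\end{equation}

\paragraph{Proof of Theorem~\ref{thm:values}}
In case (A), $f\equiv g$ and so $P=Q$. In case (B), two applications of Proposition~\ref{prop:continuation} give
\begin{equation}\label{eq:push}
g(c+2rv)=f(c)\ \text{ on }N_f,\qquad f(c+2rv)=g(c)\ \text{ on }N_g .
\end{equation}
Choose $\tau\in(0,\max f)$ which is a critical value of neither potential. Let $c$ maximize the first coordinate on the compact set $\{f=\tau\}\cup\{g=\tau\}$. If $f(c)=\tau$ then $(c,e_1)\in N_f$, and if $g(c)=\tau$ then $(c,e_1)\in N_g$. By \eqref{eq:push}, the point $c+2re_1$ belongs to the same compact set, a contradiction. So case (B) does not occur. \qed

\paragraph{Proof of Theorem~\ref{thm:ranks}: (b) implies (c)}
For ranks, we handle case (B) by iterating $T$. This carries each normal far from the data, where the normals of $f$ are governed by the extreme points of $K_P$.

\begin{proposition}\label{prop:antipodal}
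If $P$ and $Q$ have compact supports, then $\nabla f\wedge\nabla g\equiv0$ in case (B) as well.
\end{proposition}

It remains to pass from the sigmoid to its Gaussian tail. We use a standard consequence of the Phragm\'en--Lindel\"of principle.

\begin{lemma}\label{lem:decay}
An entire function on $\C^d$ of order less than $2$ that is $O(e^{-\delta\|c\|^2})$ on $\R^d$, for some $\delta>0$, vanishes identically.
\end{lemma}

Let $F=F_P$, $G=F_Q$ and $\lambda=e^{r^2}$. Since $\omega(y)=\lambda e^{-\|y\|^2}(1+\lambda e^{-\|y\|^2})^{-2}$, we have $|\omega(y)-\lambda e^{-\|y\|^2}|\le2\lambda^2e^{-2\|y\|^2}$. By \eqref{eq:grad} and compactness of the support, on $\R^d$,
\[
\nabla f=\lambda\nabla F+O\big(e^{-2\|c\|^2+C\|c\|}\big),\qquad
\nabla F=O\big(e^{-\|c\|^2+C\|c\|}\big),
\]
and likewise for $g$ and $G$. Hence $\nabla f\wedge\nabla g\equiv0$ implies $\nabla F\wedge\nabla G=O(e^{-3\|c\|^2+2C\|c\|})$. Now $F=e^{-q}A$ and $G=e^{-q}B$, where
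\begin{equation}\label{eq:laplace}
A(c)=\int e^{2c\cdot x-\|x\|^2}dP(x),\qquad B(c)=\int e^{2c\cdot x-\|x\|^2}dQ(x)
\end{equation}
are entire of order at most $1$. Lemma~\ref{lem:decay} applies to each entry of
\[
e^{2q}\,\nabla F\wedge\nabla G=(\nabla A-2cA)\wedge(\nabla B-2cB).
\]
Thus $\nabla F\wedge\nabla G\equiv0$, and Theorem~\ref{thm:gauss} gives (c).

\paragraph{Proof of Theorem~\ref{thm:ranks}: the other implications}
Assume (a). Since $D_P$ is Lipschitz and not constant on $U$, the set $U\cap R_P$ has positive measure. At almost every $z\in U\setminus R_Q$ we have $\nabla D_Q(z)=0$, so $D_Q(z)$ is one of the countably many critical values of $g$. By (a), these points lie in countably many level sets of $D_P$, on which $\nabla D_P=0$ almost everywhere. So almost every point of $U\cap R_P$ is in $R_Q$, and (b) holds.

Assume (c). If $P=Q$, then (a) holds because $D_P$ is positive and vanishes at infinity. If $P$ is spherical about $m$, write $f(c)=k(\|c-m\|)$. By Proposition~\ref{prop:potential}, $k$ is eventually strictly decreasing, so $D_P(z)=k(\|z-m\|+r)$ far from $m$. The same holds for $Q$. On a distant ball, both depths therefore rank points by their distance to $m$. \qed

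\subsection{Proof of Theorem~\ref{thm:gauss}}

The remark on concordance follows from Lemma~\ref{lem:concord}. Keep the notation \eqref{eq:laplace} and put $\beta=p/(p-1)\in(1,2)$. By Young's inequality, $A$ and $B$ are entire with
\begin{equation}\label{eq:growth}
|A(c)|+|B(c)|\le C\exp(C\|c\|^\beta),\qquad c\in\C^d .
\end{equation}
Restricting the integrals to a ball of positive mass gives $A(c),B(c)\ge e^{-C(1+\|c\|)}$ for real $c$. Hence
\begin{equation}\label{eq:log}
\log F(c)\sim\log G(c)\sim-\|c\|^2\qquad\text{as }c\to\infty\text{ in }\R^d .
\end{equation}
By analyticity, $\nabla F\wedge\nabla G=0$ on all of $\C^d$. We use the following special case of the common factor theorem; an argument for it is included in Appendix~\ref{app:entire}.

\begin{theorem}[\citealp{eremenko}]\label{thm:factor}
Let $F,G$ be non-constant entire functions on $\C^d$ with $\nabla F\wedge\nabla G\equiv0$. Then $F=a\circ h$ and $G=b\circ h$ for some entire functions $h:\C^d\to\C$ and $a,b:\C\to\C$.
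\end{theorem}

Consider the cluster set of $h(c)$ in the Riemann sphere as $c\to\infty$ in $\R^d$. The sets $\{c\in\R^d:\|c\|>R\}$ are connected, so the cluster set is a decreasing intersection of compact connected sets, and it is non-empty and connected. Since $F\to0$, it is contained in the countable set $a^{-1}(0)\cup\{\infty\}$. It is therefore a single point: $h$ has a limit at real infinity.

\paragraph{A finite limit forces equality}
Suppose that $h\to w_0\in\C$. Then $a$ and $b$ vanish at $w_0$, to orders $j$ and $j'$ say. At real infinity,
\[
\log F=j\log|h-w_0|+O(1),\qquad \log G=j'\log|h-w_0|+O(1).
\]
By \eqref{eq:log}, $j=j'$ and $\log|h-w_0|\sim-\|c\|^2/j$. So $b/a$ is holomorphic near $w_0$; let $\kappa$ be its value there. For large real $c$,
\[
|B-\kappa A|=A\,|G/F-\kappa|\le CA\,|h-w_0|\le Ce^{-\|c\|^2/(2j)} .
\]
Lemma~\ref{lem:decay} gives $B=\kappa A$, that is, $G=\kappa F$. Integrating over $\R^d$ shows that $\kappa=1$, and taking Fourier transforms gives $P=Q$.

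\paragraph{An infinite limit forces a polynomial factor}
Suppose that $h\to\infty$. The curve $t\mapsto h(te_1)$, $t>0$, meets every large circle about the origin, and $|a|\le1$ on it. By Wiman's theorem, the order $\sigma$ of $a$ is at least $1/2$. The function $F$ has order at most $2$. By P\'olya's theorem, the restriction of $h$ to any complex line through the origin is a polynomial, and its degree is at most $2/\sigma\le4$. So all homogeneous terms of $h$ of degree above $4$ vanish, and $h$ is a polynomial of some degree $k\ge1$.

\paragraph{The polynomial is a squared distance}
Choose a real unit vector $v$ such that $t\mapsto h(tv)$ has degree $k$. By \eqref{eq:growth},
\[
a(h(tv))=e^{-t^2}A(tv)
\]
has order exactly $2$, so $\sigma=2/k$. For $R\ge1$, each zero of $a$ in $|w|\le R$ gives a zero of $A(tv)$ in $|t|\le CR^{1/k}$ with at least the same multiplicity. By \eqref{eq:growth} and Jensen's formula, there are $O(R^{\beta/k})$ of these. Hadamard's theorem now gives $a=e^{\pi}\Pi$, where $\pi$ is a polynomial and $\Pi$ has order at most $\beta/k<\sigma$. Hence $\deg\pi=2/k$, and $k\in\{1,2\}$.

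We have $e^{\pi\circ h+q}=A/(\Pi\circ h)$. On each complex line through the origin, this is an entire quotient of two functions of order at most $\beta<2$. So the polynomial $\pi\circ h+q$ has degree at most $1$. If $k=1$, then $q$ is the square of a linear form, which is false for $d\ge2$. Thus $k=2$, $\pi$ is affine, and
\[
h(c)=\alpha\,q(c-m)+\alpha'\qquad\text{for some }m\in\C^d\text{ and }\alpha,\alpha'\in\C .
\]
It follows that $\nabla F(c)\wedge(c-m)=0$. For real $c$, the imaginary part of this identity reads $\nabla F(c)\wedge\operatorname{Im}m=0$. If $\operatorname{Im}m\ne0$, then $F$ is constant on the real lines orthogonal to $\operatorname{Im}m$, contrary to \eqref{eq:log}. So $m$ is real, and $F$ and $G$ are functions of $\|c-m\|$. Gaussian convolution is injective and commutes with isometries, so $P$ and $Q$ are spherical about $m$. \qed

\section{ROLE OF THE ASSUMPTIONS}\label{sec:counter}

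\citet{castellanos} introduced the sigmoid mainly to allow gradient descent. The first item below shows that it also changes what the depth can identify.

\begin{theorem}\label{thm:counter}
Let $r,s>0$, and let $d\ge2$ in (i)--(iii).
\begin{itemize}
\item[(i)] There are two different $C^\infty$ compactly supported densities with the same unsmoothed depth $SD^r_0$ at every point of $\R^d$.
\item[(ii)] There are $P\ne Q$ with unbounded supports, neither of them spherical, such that $D_Q=\kappa D_P^2$ on $\R^d$ for some $\kappa>0$.
\item[(iii)] Theorem~\ref{thm:gauss} is false for $p=2$.
\item[(iv)] Theorems~\ref{thm:ranks} and~\ref{thm:values} are false for $d=1$.
\end{itemize}
\end{theorem}

For (i), we make the mass of a ball minimal when its centre lies on a family of parallel hyperplanes, and then perturb the density without changing the mass of those balls. For (ii), we use a band-limited potential, whose square is again proportional to a potential. The constructions are in Appendix~\ref{app:counter}.

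\section{APPLICATIONS}\label{sec:applications}

\subsection{Anomaly rankings}

A finitely supported spherical distribution in dimension $d\ge2$ is the point mass at its centre. So the exception in Theorems~\ref{thm:ranks} and~\ref{thm:gauss} disappears for datasets.

\begin{corollary}\label{cor:finite}
Let $P$ and $Q$ be finitely supported, with any numbers of atoms and any weights. If $D_P$ and $D_Q$ are concordant on an open ball outside $K_P\cup K_Q$, or if $F_P$ and $F_Q$ are concordant on any open ball, then $P=Q$.
\end{corollary}

In principle, then, a detector that only reports which of two query points is more anomalous discloses its whole training set.

\subsection{Application to homogeneity tests}

The test of \citet{castellanos} uses the quality index of \citet{liusingh}, which compares the laws of $D_P$ under $P$ and under $Q$. This index can take its null value when $P\ne Q$. It does so when $P$ is uniform on a ball and $Q$ is uniform on half of that ball, since $D_P$ is radial. Our results suggest comparing the two rankings instead. The DD-plot $z\mapsto(D_P(z),D_Q(z))$ of \citet{lps} displays this comparison.

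\begin{corollary}\label{cor:dd}
Let $P$ and $Q$ be absolutely continuous with compact supports, and let $Z,Z'$ be independent with law $(P+Q)/2$. If $(Z,Z')$ is almost surely not discordant for $D_P$ and $D_Q$, then $P=Q$, or $P$ and $Q$ are spherical about a common centre. If $D_P(Z)=D_Q(Z)$ almost surely, then $P=Q$.
\end{corollary}

The spherical exception can be removed by also ranking a stretched copy of the data. Fix a compact convex set $K$, an open ball $U$ disjoint from $K$, and $\Lambda=\operatorname{diag}(2,1,\dots,1)$. Let $\tau_U(P,Q)$ be the probability that two independent uniform points of $U$ are discordant for $D_P$ and $D_Q$. This is Kendall's distance between the two rankings. Writing $\Lambda P$ for the image of $P$, put
\[
\Delta(P,Q)=\tau_U(P,Q)+\tau_{\Lambda U}(\Lambda P,\Lambda Q).
\]

\begin{theorem}\label{thm:test}
The function $\Delta$ is a metric on $\cP(K)$ and metrizes weak convergence. Let $P_n$ and $Q_m$ be the empirical measures of two independent i.i.d.\ samples from $P,Q\in\cP(K)$. For $\alpha\in(0,1)$, the permutation test of level $\alpha$ that rejects for large $\Delta(P_n,Q_m)$ has power tending to $1$ as $\min(n,m)\to\infty$, whenever $P\neq Q$.
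\end{theorem}

No density is needed here, nor any assumption on the law of the depth values. Corollary~\ref{cor:dd} and Theorem~\ref{thm:test} are proved in Appendix~\ref{app:applications}.

\section{Conclusion}

For compactly supported distributions, the local ranking of the smoothed sphere depth loses only what isometry invariance forces it to lose, and its values lose nothing. These are identifiability results for the exact minimum in \eqref{eq:depth}. We prove no stability estimate, so we make no claim about the power of the test at a given sample size, or about the number of comparisons needed to approximate a dataset. The weakest tail condition under which Theorem~\ref{thm:ranks} holds also remains open.

\begin{thebibliography}{99}
\bibitem[Allen and Kon(2014)]{allen} Allen, B. and Kon, M. (2014). The Marr conjecture and uniqueness of wavelet transforms. arXiv:1401.0542.
\bibitem[Boas(1954)]{boas} Boas, R. P. (1954). \emph{Entire Functions}. Academic Press.
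\bibitem[Castellanos et~al.(2023)]{castellanos} Castellanos, A., Mozharovskyi, P., d'Alch\'e-Buc, F. and Janati, H. (2023). Fast kernel half-space depth for data with non-convex supports. arXiv:2312.14136.
\bibitem[Eremenko and Rubel(1996)]{eremenko} Eremenko, A. and Rubel, L. A. (1996). The arithmetic of entire functions under composition. \emph{Adv. Math.}, 124:334--354.
\bibitem[Gonz\'alez-Sanz and Konen(2026)]{gonzalez} Gonz\'alez-Sanz, A. and Konen, D. (2026). Result on the characterization property of the spatial depth, as quoted by F. Gnettner, H. Yeon and P. Kokoszka in arXiv:2607.16092.
\bibitem[Kawakami and Sakaguchi(2014)]{kawakami} Kawakami, T. and Sakaguchi, S. (2014). When does the heat equation have a solution with a sequence of similar level sets? arXiv:1403.6203.
\bibitem[Koshevoy and Mosler(1997)]{koshevoy} Koshevoy, G. and Mosler, K. (1997). Zonoid trimming for multivariate distributions. \emph{Ann. Statist.}, 25:1998--2017.
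\bibitem[Liu et~al.(1999)]{lps} Liu, R. Y., Parelius, J. M. and Singh, K. (1999). Multivariate analysis by data depth: descriptive statistics, graphics and inference. \emph{Ann. Statist.}, 27:783--858.
\bibitem[Liu and Singh(1993)]{liusingh} Liu, R. Y. and Singh, K. (1993). A quality index based on data depth and multivariate rank tests. \emph{J. Amer. Statist. Assoc.}, 88:252--260.
\bibitem[{\L}ojasiewicz(1964)]{loja} {\L}ojasiewicz, S. (1964). Triangulation of semi-analytic sets. \emph{Ann. Scuola Norm. Sup. Pisa}, 18:449--474.
\bibitem[Nagy(2021)]{nagy} Nagy, S. (2021). Halfspace depth does not characterize probability distributions. \emph{Statist. Papers}, 62:1135--1139.
\bibitem[P\'olya(1926)]{polya} P\'olya, G. (1926). On an integral function of an integral function. \emph{J. London Math. Soc.}, 1:12--15.
\bibitem[Struyf and Rousseeuw(1999)]{struyf} Struyf, A. and Rousseeuw, P. J. (1999). Halfspace depth and regression depth characterize the empirical distribution. \emph{J. Multivariate Anal.}, 69:135--153.
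\bibitem[Tukey(1975)]{tukey} Tukey, J. W. (1975). Mathematics and the picturing of data. In \emph{Proc. International Congress of Mathematicians}, vol.~2, 523--531.
\bibitem[Weyl(1955)]{weyl} Weyl, H. (1955). \emph{The Concept of a Riemann Surface}, 3rd edition. Addison-Wesley.
\bibitem[Wynne and Nagy(2021)]{wynne} Wynne, G. and Nagy, S. (2021). Statistical depth meets machine learning: kernel mean embeddings and depth in functional data analysis. arXiv:2105.12778.
\end{thebibliography}

\appendix

\section{REMINDER}

\subsection{Real analytic and Lipschitz functions}

A real analytic function on a connected open set that vanishes on a non-null set vanishes identically. The zero set of a real analytic function is locally connected, since it can be triangulated \citep{loja}. A Lipschitz function is differentiable almost everywhere, and its gradient vanishes almost everywhere on each level set. A $C^1$ map from an open subset of $\R^d$ to $\R^d$ sends null sets to null sets.

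\subsection{Entire functions}\label{app:entire}

The order of an entire function $W$ is the infimum of the $\rho>0$ such that $|W(c)|\le C\exp(\|c\|^\rho)$ for some $C$. We use the following facts in one variable; see \citet{boas} for all but the last.
\begin{itemize}
\item The order of a product, or of an entire quotient, is at most the larger of the two orders. If $h$ is a polynomial of degree $k\ge1$, the order of $a\circ h$ is $k$ times that of $a$.
\item \emph{Hadamard.} If $a\not\equiv0$ has finite order and $O(R^\rho)$ zeros in $|w|\le R$, then $a=e^\pi\Pi$, with $\pi$ a polynomial and $\Pi$ entire of order at most $\rho$.
\item \emph{Phragm\'en--Lindel\"of.} An entire function of order less than $2$ that is bounded on the boundary of a quadrant is bounded in the quadrant.
\item \emph{Wiman.} If $a$ is non-constant and has order less than $1/2$, then $\min_{|w|=R}|a(w)|$ is unbounded as $R\to\infty$.
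\item \emph{\citet{polya}.} If $a$ and $h$ are non-constant entire functions and $a\circ h$ has finite order, then $h$ is a polynomial or $a$ has order zero.
\end{itemize}

\begin{proof}[Proof of Theorem~\ref{thm:factor}]
Let $\Phi=(F,G)$. Around a given point, choose coordinates $(y,t)\in\C^{d-1}\times\C$ such that, after subtracting constants, $\Phi(0,t)=(t^m,G_0(t))$ with $G_0(0)=0$. By Weierstrass preparation, for small $(y,w)$ the equation $F(y,t)=w$ has $m$ small roots $t_j$, and the coefficients of the polynomial $\prod_j(\zeta-G(y,t_j))$ are holomorphic in $(y,w)$. Where the roots are simple,
\[
\partial_{y_i}\big[G(y,t_j(y,w))\big]=G_{y_i}-G_tF_{y_i}/F_t=0 .
\]
So the coefficients do not depend on $y$, and $\Phi$ maps a neighbourhood of the point into the curve $t\mapsto\Phi(0,t)$.

Dividing the exponents in $(t^m,G_0(t))$ by their greatest common divisor gives a parametrization $\gamma(u)=(u^{m'},G_1(u))$ of this curve that is injective near $0$. The function $\gamma^{-1}\circ\Phi$ is a continuous $m'$-th root of $F$, hence holomorphic and open. Thus the image of the germ of $\Phi$ at each point is a single branch of an analytic curve in $\C^2$.

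These branches form Riemann surfaces, with the maps $\gamma$ as local parametrizations \citep{weyl}. So $\Phi$ factors through a holomorphic map from $\C^d$ to a connected Riemann surface, and this map lifts to the universal cover. The cover is not the sphere, because it carries a non-constant holomorphic function. It is not the disc, by Liouville's theorem. It is therefore $\C$, and the lift is $h$.
\end{proof}

\section{PROOFS}

\subsection{Proofs for Section~\ref{sec:properties}}\label{app:geometry}

\begin{proof}[Proof of Proposition~\ref{prop:potential}]
(i) Positivity, the Lipschitz property and the decay are inherited from $\phi$. Choose $\delta\in(0,1]$ with $2\delta\sqrt{r^2+2}\le\pi/2$, and let $w=q(x+iy)-r^2$ with $\|y\|<\delta$. If $\|x\|^2\ge r^2+2$ then $\operatorname{Re}w\ge1$, and otherwise $|\operatorname{Im}w|\le\pi/2$. In both cases $|1+e^w|\ge1$. So $\phi$, and hence $f_P$, has a bounded holomorphic extension to the tube $\|y\|<\delta$. The Fourier transform $\widehat\phi$ is entire and $\widehat\phi(0)>0$, so it is non-zero on a dense subset of $\R^d$. Therefore $\widehat{f_P}=\widehat\phi\,\widehat P$ determines the continuous function $\widehat P$.

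(ii) The critical set is closed and locally connected. Its components are thus relatively open, and a compact set meets finitely many of them. The image of a component under $f_P$ is an interval, which is null by Sard's theorem and so is a point. The component is then a closed subset of a compact level set.

(iii) By \eqref{eq:grad}, a critical point is a weighted mean of points of the support.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:centres}]
(i) The depth is a minimum of translates of $f_P$, so it is Lipschitz, as already shown by \citet{castellanos}. We have $D_P(z+y)\le f_P(c+y)$ for all $y$, with equality at $y=0$. So the two gradients agree. They are parallel to $c-z$ by the Lagrange condition.

(ii) By (i), each $z\in E$ is the image of $c(z)$ under one of the two maps $c\mapsto c\pm r\nabla f_P(c)/\|\nabla f_P(c)\|$. These are smooth off the critical set, so they preserve null sets.

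(iii) Suppose that an optimal centre $c$ at $z_0$ lies in $K_P$. Since $c\ne z_0$, we have $c\notin H$, and consequently $P(\R^d\setminus H)>0$. We use Aleksandrov's reflection idea. The mirror image $c^*$ of $c$ in $\partial H$ lies on $\Sp(z_0,r)$. It satisfies $\|c^*-x\|\ge\|c-x\|$ for $x\in K_P$, strictly if $x\notin H$. So $f_P(c^*)<f_P(c)$, a contradiction.

Limits of optimal centres are optimal, so no optimal centre at a point near $z_0$ lies in $K_P$ either. By (i) and Proposition~\ref{prop:potential}(iii), every such point at which $D_P$ is differentiable is regular.
\end{proof}

\subsection{Proofs for Section~\ref{sec:proof12}}\label{app:main}

\begin{proof}[Proof of Lemma~\ref{lem:concord}]
Call the functions $u_1,u_2$. Almost every $z\in E$ is a density point of $E$ and is discordant with almost no $z'\in E$. If the gradients at such a point are independent, there is a unit vector $w_0$ with $\nabla u_1(z)\cdot w_0>0>\nabla u_2(z)\cdot w_0$. Then $(z,z+tw)$ is discordant for all $w$ near $w_0$ and all small $t>0$. These points $z+tw$ fill a truncated cone, which meets $E$ in positive measure. This is a contradiction.
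\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:continuation}]
Let $Z$ be the critical set of $f$, let $\Omega=\R^d\setminus Z$, and put $\nu=\nabla f/\|\nabla f\|$ on $\Omega$. Call a sign $\eps\in\{-1,1\}$ \emph{good} on a component $O$ of $\Omega$ if $H(c,\eps\nu(c))=0$ for all $c\in O$. There are countably many components. By the hypothesis and analyticity, one of them has a good sign.

\emph{Step 1: continuation along lines.} Let $\ell:\R\to\R^d$ be an affine line that meets $\Omega$. Near any $t_0$ we can write $\nabla f(\ell(t))=(t-t_0)^jw(t)$, with $w$ analytic and $w(t_0)\neq0$. The local fields $\pm w/\|w\|$ patch together into an analytic unit vector field $n$ on $\R$, unique up to sign, with $n(t)=\pm\nu(\ell(t))$ whenever $\ell(t)\in\Omega$. If $\ell$ meets a component with a good sign $\eps$, choose $n$ to agree with $\eps\nu$ on an interval there. Then $H(\ell(t),n(t))=0$ for all $t$.

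Any two points lie on a line, so $H(c,\nu(c))\,H(c,-\nu(c))=0$ throughout $\Omega$. By analyticity, every component has a good sign. The same argument, applied to $n$ and to $-n$, shows that $H=0$ on $N_f$ as soon as one component has two good signs. It remains to find such a component.

\emph{Step 2: some component $\Gamma$ of $Z$ contains a local extremum of $f$ and has a connected complement.} Suppose not. Let $\Gamma_0$ be a component of $Z$ containing a global maximum. Given a component $\Gamma_j$ containing a local extremum, its complement has exactly one unbounded component $W_j$, because $\Gamma_j$ is compact and $d\ge2$. By assumption it also has a bounded component $O_j$. The function $f$ is constant on $\partial O_j\subseteq\Gamma_j$ but not on $O_j$, so it has a local extremum in $O_j$. Let $\Gamma_{j+1}\subseteq O_j$ be the component of $Z$ containing this extremum.

The set $W_j\cup\Gamma_j$ is connected, unbounded and disjoint from $\Gamma_{j+1}$, so it lies in $W_{j+1}$. Hence the $\Gamma_j$ are distinct and all lie in the compact set $\R^d\setminus W_0$. This contradicts Proposition~\ref{prop:potential}(ii).

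\emph{Step 3: reversal of the normal.} Let $V$ be the open $\delta$-neighbourhood of $\Gamma$, with $\delta$ so small that $V\cap Z=\Gamma$. The connected open sets $V$ and $\R^d\setminus\Gamma$ cover $\R^d$, and $H_1(\R^d)=0$. By the Mayer--Vietoris sequence, their intersection $V\setminus\Gamma$ is connected. So it lies in one component $O$ of $\Omega$. Let $\eps$ be good on $O$.

Let $c_0\in\Gamma$ be a local extremum, and let $f_k$ be the first non-zero homogeneous term, of degree $k$, in the Taylor series of $f-f(c_0)$ at $c_0$. Then $k$ is even, and
\[
\nabla f(c_0+tv)=t^{k-1}w(t,v),\qquad w\text{ analytic},\quad w(0,v)=\nabla f_k(v).
\]
Choose $t_1>0$ and a non-empty open set of unit vectors $v$ such that $w(t,v)\ne0$ and $c_0+tv\in V$ for $|t|<t_1$. For $0<|t|<t_1$, the point $c_0+tv$ lies in $O$ and $\nu(c_0+tv)=\operatorname{sgn}(t)\,w/\|w\|$. The analytic function $t\mapsto H(c_0+tv,\eps w/\|w\|)$ vanishes for $t>0$, hence also for $t<0$. So $H(c,-\eps\nu(c))=0$ on an open subset of $O$, and both signs are good on $O$.
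\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:antipodal}]
\emph{Step 1: iteration.} By \eqref{eq:antipodal} and Proposition~\ref{prop:continuation}, the entries of $\nabla g(c+2rv)\wedge v$ vanish on all of $N_f$. By \eqref{eq:antipodal} again, $\|\nabla g(c+2rv)\|^2$ does not vanish on all of $N_f$, so its zeros in $N_f$ project onto a null set. Hence $T$ maps a dense subset of $N_f$ into $N_g$. The same holds with $f$ and $g$ exchanged, and therefore
\[
T(\overline{N_f})\subseteq\overline{N_g},\qquad T(\overline{N_g})\subseteq\overline{N_f}.
\]
Iterating, for every $(c,v)\in N_f\cup N_g$ we find $t_j\to+\infty$ with
\begin{equation}\label{eq:far}
\nabla f(c+t_jv)\wedge v=0 .
\end{equation}

\emph{Step 2: one normal line in each direction.} Let $\Theta$ be the set of unit vectors $v$ for which $x\mapsto v\cdot x$ has a unique maximizer $x_v$ on $K_P$. It has full measure in the sphere, because the support function of $K_P$ is differentiable almost everywhere. Let $v\in\Theta$ and $(c,v)\in N_f\cup N_g$.

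Let $P_t$ be the probability measure proportional to $\omega(c+tv-x)\,dP(x)$. The ratio $\omega(y)/e^{-\|y\|^2}$ is bounded above and below by positive constants. So $P_t$ is at most a constant, independent of $t$, times the probability measure proportional to $e^{2t\,v\cdot x}dP(x)$. The latter concentrates at $x_v$ as $t\to+\infty$, so the mean of $P_t$ tends to $x_v$. By \eqref{eq:grad} and \eqref{eq:far}, the mean of $P_{t_j}$ lies on $c+\R v$. We conclude that $c$ lies on the line $\ell_v=x_v+\R v$.

\emph{Step 3: conclusion.} Let $\tau_0>0$ be the minimum of $\min(f,g)$ on $K_P\cup K_Q$. For $\tau\in(0,\tau_0)$ and $v\in\Theta$, let $c_{\tau,v}$ maximize $v\cdot c$ on the compact set $\{f\ge\tau\}$. Then $f(c_{\tau,v})=\tau$, so this point is outside $K_P$ and is not critical. The gradient there is a negative multiple of $v$. By Step 2, $c_{\tau,v}\in\ell_v$.

The same construction for $g$ gives uncountably many points of $\ell_v$ at which $\nabla g\wedge v=0$. By analyticity, this holds on the whole line. Hence $\nabla f\wedge\nabla g=0$ at every $c_{\tau,v}$. The map $-f\nabla f/\|\nabla f\|$ is smooth outside $K_P$ and sends $c_{\tau,v}$ to $\tau v$. The points $\tau v$ fill a set of positive measure, so the points $c_{\tau,v}$ form a non-null set. Therefore $\nabla f\wedge\nabla g\equiv0$.
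\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:decay}]
Call the function $W$ and fix a real unit vector $v$. The entire function $t\mapsto W(tv)W(itv)$ has order less than $2$ and tends to $0$ along both axes. It is bounded by the Phragm\'en--Lindel\"of principle, hence zero by Liouville's theorem. So $W(tv)\equiv0$. Thus $W$ vanishes on $\R^d$, and so on $\C^d$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:counter}}\label{app:counter}

\begin{proof}[Proof of Theorem~\ref{thm:counter}(i)]
Let $\chi$ be the indicator of $\Bl(0,r)$, and write $x=(x_1,x')$. Choose $\varrho\in(r,2r)$ such that $b=\int\chi(x)\cos(2\pi x_1/\varrho)\,dx\ne0$. This is possible because $b$ is a non-zero entire function of $1/\varrho$.

Let $\psi_1,\psi_2$ be linearly independent, even, non-negative smooth functions with compact support in $(r-\varrho,\varrho-r)$. Put $k_j(x')=\int\psi_j(t)\chi(t,x')\,dt$, which is positive near $0$. Let $\xi\in C_c^\infty(\R^{d-1})$ be non-zero with integral zero, and define
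\[
\eta(x)=\psi_1(x_1)\,(\xi*k_2)(x')-\psi_2(x_1)\,(\xi*k_1)(x').
\]
The functions $\xi*k_j$ are non-zero, since their Fourier transforms are products of non-zero entire functions. So $\eta\neq0$, and $\int\eta=0$. The function $u=\chi*\eta$ is smooth, even in $x_1$, and compactly supported in $\{|x_1|<\varrho\}$. Moreover,
\[
u(0,\cdot)=k_1*\xi*k_2-k_2*\xi*k_1=0 .
\]
Hence $u=O(x_1^2)$, and
\begin{equation}\label{eq:pinch}
|u(x)|\le C\big(1-\cos(2\pi x_1/\varrho)\big)\qquad\text{on }\R^d .
\end{equation}

Take a ball containing the closed $3r$-neighbourhoods of the supports of $u$ and $\eta$. Let $p$ be a smooth compactly supported density that equals $a\,(1-\frac12\operatorname{sgn}(b)\cos(2\pi x_1/\varrho))$ on this ball, for some $a>0$. At all points $c$ within distance $2r$ of the support of $u$,
\[
\chi*p(c)=m+\tfrac12a|b|\big(1-\cos(2\pi c_1/\varrho)\big)
\]
for a constant $m$. For small $\eps>0$, the function $\tilde p=p+\eps\eta$ is another density. By \eqref{eq:pinch}, if $\eps$ is small enough, then at these points both $\chi*p$ and $\chi*\tilde p$ are at least $m$, with equality when $c_1\in\varrho\mathbb Z$.

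If $\Sp(z,r)$ meets the support of $u$, it consists of such points. It contains one with $c_1\in\varrho\mathbb Z$, because $\varrho<2r$. Both depths at $z$ then equal $m$. If $\Sp(z,r)$ misses the support of $u$, then $\chi*p=\chi*\tilde p$ on it, and the depths agree again.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:counter}(ii)]
Let $w(x)=(1+\|x\|^2)^{-d}$. It is an integrable scale mixture of Gaussians, so $\widehat w>0$. Let $\psi\ge0$ be a Schwartz function whose Fourier transform has a cube as its support, for example the squared modulus of the Fourier transform of a bump function on a cube. Put $k=\psi*w$. The support of $\widehat k$ is a cube, so $k$ is not radial about any point.

The inequality $w(x-y)\le2^d(1+\|y\|^2)^dw(x)$ gives $C^{-1}w\le k\le Cw$ and $\|\nabla k\|\le Cw$. For $j\in\{1,2\}$ and $0<\eps\le1$, the function $u_j(x)=k(\eps x)^j$ therefore satisfies
\[
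|u_j(x-y)-u_j(x)|\le C\eps\|y\|(1+\|y\|^2)^{2d}\,u_j(x).
\]
Choose a real Schwartz function $\theta$ with $\widehat\theta\,\widehat\phi=1$ near the origin, so that $\int\theta>0$. Then $p_j=\theta*u_j=(\int\theta+O(\eps))\,u_j$, uniformly on $\R^d$. For small $\eps$, the function $p_j$ is positive and integrable. Also $\phi*p_j=u_j$, because $\widehat{u_j}$ is supported near the origin.

Let $P$ and $Q$ have densities proportional to $p_1$ and $p_2$. Then $f_Q=\kappa f_P^2$ for some $\kappa>0$, and hence $D_Q=\kappa D_P^2$. The two potentials are different, and neither is radial.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:counter}(iii) and (iv)]
For $P=\mathcal N(0,\Sigma)$, the function $F_P$ is proportional to $\exp(-c^\top(I+2\Sigma)^{-1}c)$. Take $\Sigma$ small, positive definite and not a multiple of $I$. Let $Q=\mathcal N(0,\Sigma')$, where $I+2\Sigma'=\kappa(I+2\Sigma)$ and $\kappa>1$ is close to $1$. Both laws integrate $e^{\|x\|^2}$, neither is spherical, and $F_P$ and $F_Q$ induce the same ranking.

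Now let $d=1$. The depth of any compactly supported distribution is strictly decreasing far to the right, so condition (a) of Theorem~\ref{thm:ranks} always holds. Next let $P=(\delta_{-L}+\delta_L)/2$, with $L$ so large that $f_P(0)<f_P(\pm2r)$, and let $Q$ be its translate by $2r$. Near $z=r$, both depths equal the non-constant analytic function $f_P(z-r)$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:applications}}\label{app:applications}

\begin{proof}[Proof of Corollary~\ref{cor:dd}]
Let $z_0$ be a point of largest norm in the support of $\mu=(P+Q)/2$. Proposition~\ref{prop:centres}(iii) applies to both $P$ and $Q$ with $H=\{x:(x-z_0)\cdot z_0\ge0\}$. So almost every point of some neighbourhood of $z_0$ lies in $R_P\cap R_Q$, and this neighbourhood has positive $\mu$-measure. The set $E$ of points of $R_P\cap R_Q$ at which the density of $\mu$ is positive therefore has positive measure. Apply Theorem~\ref{thm:ranks} or Theorem~\ref{thm:values} to $E$.
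\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:test}]
\emph{Metric.} For $P\in\cP(K)$, almost every point of $U$ is regular, so the level sets of $D_P$ in $U$ are null. Ties thus have probability zero, and $\tau_U(P,Q)$ is the normalized $L^1(U\times U)$ distance between the indicators of $\{D_P(z)<D_P(z')\}$ and $\{D_Q(z)<D_Q(z')\}$. The same holds on $\Lambda U$. Hence $\Delta$ is symmetric and satisfies the triangle inequality.

Suppose that $\Delta(P,Q)=0$ and $P\ne Q$. By Theorem~\ref{thm:ranks}, $P$ and $Q$ are spherical about a common centre, and so are $\Lambda P$ and $\Lambda Q$. One of $P,Q$ is not the point mass at the centre, so its covariance is $\sigma^2I$ with $\sigma>0$. Its image has covariance $\sigma^2\Lambda^2$ and cannot be spherical, a contradiction.

\emph{Topology.} If $P^{(j)}\to P$ weakly, the potentials converge pointwise. They are uniformly Lipschitz, so they converge locally uniformly, and the depths converge pointwise. Since ties are null, dominated convergence gives $\Delta(P^{(j)},P)\to0$. The identity map from the weakly compact space $\cP(K)$ to the metric space $(\cP(K),\Delta)$ is thus a continuous bijection, hence a homeomorphism.

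\emph{Test.} The level is guaranteed by exchangeability under the null hypothesis. Let $P_n^*,Q_m^*$ be the empirical measures after a uniformly random relabelling. For continuous $\varphi:K\to[-1,1]$ and conditionally on the data, $\int\varphi\,d(P_n^*-Q_m^*)$ has mean zero and variance at most $2(1/n+1/m)$. Take a dense sequence $(\varphi_j)$ of such functions. The weak metric $\sum_j2^{-j}|\int\varphi_j\,d(P_n^*-Q_m^*)|$ then tends to $0$ in conditional probability, uniformly in the data. By uniform continuity on the compact space $\cP(K)^2$, so does $\Delta(P_n^*,Q_m^*)$. The critical value of the test therefore tends to $0$, while $\Delta(P_n,Q_m)\to\Delta(P,Q)>0$ almost surely.
\end{proof}

\end{document}
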